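# Degree-Free SINDy: Post-Selection Inference for Governing Equations over the Library of All Monomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-selection inference for sparse identification of nonlinear dynamics (SINDy) has been developed for a fixed library and for the coefficients of the selected approximation. We study the coefficients of the governing equation itself, when the library contains every monomial and one noisy trajectory is observed. This design has no positive restricted eigenvalue. We construct finite-sample simultaneous confidence intervals, valid after any selection rule and for any number of states. At every fixed sparsity level they shrink at the parametric rate $M^{-1/2}$ in the number $M$ of observations, unless the trajectory satisfies a polynomial or power-product relation. In the exceptional case, some coefficient admits no shrinking honest interval. The proof rests on an inequality showing that sparse polynomials cannot nearly cancel along such a trajectory, whatever their degrees. We also determine how many terms a rival equation may have before a true term can no longer be certified. For one state, the threshold for $x^j$, $j\ge1$, has order $M^{1/(2j+3)}$ if the trajectory crosses zero, and is an explicit multiple of $\log M$ if it avoids zero. For several states it is polylogarithmic for almost every trajectory.

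**Keywords:** Sparse identification of nonlinear dynamics; post-selection inference; infinite libraries; honest confidence intervals; sparse polynomials.

## 1 Introduction

SINDy (Brunton et al., 2016) proposes a differential equation by choosing a few terms from a library, most often a library of monomials. The scientific question attached to a chosen term is whether it occurs in the equation that generated the data.

Islam et al. (2026) introduced PSI-SINDy to attach tests and intervals to selected terms. Their guarantee for the noise-free target is asymptotic and concerns one state and a fixed polynomial library. The target is a coefficient of the best linear approximation within the selected model. They point out that it may differ from the governing coefficient, and that their experiments with up to twenty monomials do not amount to a theory for growing libraries.

These two limitations are linked. To assert that $x^2$ occurs in the governing equation, one must exclude all equations without it, including those that use monomials the analyst did not list. We therefore remove the degree bound altogether. Columns of the resulting library can be arbitrarily close to collinear, so the usual conditions for sparse inference fail.

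We show that unbounded degree nevertheless costs nothing in rate. The key observation is that two monomials with very different exponents have comparable size only near a hypersurface. At most points of a trajectory, only the terms whose exponents are close to that of the largest term can cancel it. An inequality over an infinite library thus reduces to finitely many finite-dimensional ones.

**Contributions.**

- We give finite-sample simultaneous intervals for all governing coefficients. We characterize the trajectories for which these intervals have length $O(M^{-1/2})$ at every sparsity level, and show that no honest procedure succeeds for the others (Theorem 2).

- We prove a noncancellation inequality for sparse polynomials on analytic arcs, with a constant independent of the degrees (Theorem 1). We bound its dependence on the number of terms for almost every trajectory (Theorem 4).

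- For one state, we find the optimal interval length as the sparsity level grows, and the resulting threshold for certifying a term (Theorem 3).

**Related Work.** Weak-form SINDy and its consistency theory (Messenger and Bortz, 2021, 2025) use a finite library. So do the recovery theorems of Tran and Ward (2017) and Schaeffer et al. (2018). Recent work treats identifiability from one experiment (Boullé et al., 2026), identifiability bounds from solution data (Pan and Bölcskei, 2026), and the conditioning of a fixed dictionary along a trajectory (Gallo et al., 2026). Thanasutives et al. (2026) use knockoffs for term selection and report difficulties for selective inference with correlated libraries. We know of no earlier interval for a governing coefficient whose length is bounded uniformly over polynomial libraries.

In sparse linear regression, the length of honest intervals is well understood for well-conditioned designs (van de Geer et al., 2014; Cai and Guo, 2017). Our protection against selection is simultaneous, as in Berk et al. (2013). Inverting residual tests and examining the simplest accepted model are established ideas (Donoho, 1988; Davies and Kovac, 2001). What is new here is the analysis of length.

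In one variable, degree-free inequalities go back to Turán's lemma and Müntz theory (Nazarov, 1994; Borwein and Erdélyi, 1995). Our scalar analysis uses the comparison principle of Borosh et al. (1977) and Smith (1978), which depends on Descartes' rule and does not extend to general multistate arcs. Dominance of a single monomial is a standard device in the theory of amoebas (Purbhoo, 2008). Wronskians have been used for sparse polynomials by Koiran et al. (2015) and for invariant varieties by Pereira (2001). Binyamini (2019) bounds zeros of polynomials on trajectories in terms of their degree, whereas we need bounds in terms of their number of terms.

## 2 Problem Setup

### 2.1 Polynomial SINDy without a degree bound

**Observations and dynamics.** Let $x^\star:[0,T]\to\mathbb R^d$ solve $\dot x^\star=f(x^\star)$ for an unknown nonzero polynomial field $f$. We observe
$$
y_m=x^\star(t_m)+\varepsilon_m,\qquad t_m=mT/M,\qquad m=1,\dots,M .
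$$
The errors are independent over $m$. Each coordinate satisfies $\mathbb E e^{\lambda\varepsilon_{m,i}}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, with $\sigma$ known. Lower bounds are proved for $N(0,\sigma^2I_d)$ errors.

**Candidate equations.** Write a polynomial as $h(x)=\sum_{\nu\in\mathbb N_0^d}\xi_\nu(h)x^\nu$, and let $\|h\|_0$ be its number of terms. On states, $|\cdot|$ is the maximum norm. Fix $L_0>0$ and put $L=L_0M^{1/8}$. The model at sparsity level $s$ is
$$
\mathcal M_s=\Big\{(g,x):\ \max_i\|g_i\|_0\le s,\quad \dot x=g(x)\ \text{ and }\ |\dot x|\le L\ \text{ on }[0,T]\Big\}.
$$
There is no bound on the degree, coefficients, or Lipschitz constant of $g$. Some speed limit is necessary, since a periodic solution run suitably faster takes the same values on the grid. Put $s_0=\max_i\|f_i\|_0$. The truth belongs to $\mathcal M_s$ when $s\ge s_0$ and $M$ is large.

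Constants $c,C>0$ may depend on the truth, on $T,\sigma,L_0$, and on the level $\alpha$. In statements about one fixed coefficient, they may depend on its index. They never depend on $M$, $s$, or a candidate $(g,x)$.

### 2.2 Statistical challenges

1. **Collinearity.** On a positive scalar trajectory, the correlation between $x^k$ and $x^{k+1}$ tends to one. Even the restricted eigenvalue of order two is zero.

2. **Infinitely many models.** A union bound over supports is unavailable, and a factor $\sqrt{\log P}$ in the library size $P$ would be infinite.

3. **Unbounded sensitivity to state error.** A high-degree monomial can change by an arbitrarily large factor under a small perturbation of the state. A candidate field therefore cannot be linearized around an estimated trajectory.

### 2.3 Inferential targets and optimality

The targets are the governing coefficients $\xi^\star_{i,\nu}=\xi_\nu(f_i)$. Fix $0<\alpha<1/4$ and a pair $(i,\nu)$. The following definition refers to Gaussian errors.

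**Definition 1 (Honesty, resolution, and certification).** A possibly randomized interval is *honest at level $s$* if it contains $\xi_\nu(g_i)$ with probability at least $1-\alpha$ under every $(g,x)\in\mathcal M_s$.

A distance $w$ is *unresolvable* if, for each $|w'|\le w$, every such interval contains $\xi^\star_{i,\nu}+w'$ with probability at least $1-2\alpha$ under the truth.

If $\xi^\star_{i,\nu}\ne0$, the *certification threshold* $s^*_M$ is the largest $s$ at which some honest interval excludes zero with probability at least $1/2$ under the truth.

If $w$ is unresolvable, every honest interval has length at least $w$ with probability at least $1-3\alpha$. Such a bound holds at the given truth, so it applies even to procedures tailored to that truth.

## 3 Degree-Free Inference

### 3.1 Finite-sample simultaneous intervals

For a candidate $(g,x)$, put $r_m=y_m-x(t_m)$. Let $m_0(x)$ be the first index minimizing $|x(t_m)|$. We accept the candidate if two conditions hold:
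$$
\Big|\sum_{m\in J}r_m\Big|\le\sigma\sqrt{2|J|\log(4dM^2/\alpha)}
\tag{1}
$$
for every interval $J$ of indices, and
$$
\Big|\sum_{m\in J}r_m\Big|\le\sigma\sqrt{\tfrac12\log(8d/\alpha)}\,\Big(\sqrt{M/s}+|J|\sqrt{s/M}\Big)
\tag{2}
$$
for every interval $J$ that ends at $m_0(x)$ or begins at $m_0(x)+1$. Condition (1) locates the trajectory uniformly. Condition (2) controls averages without a logarithmic loss.

Let $\mathcal C_s$ be the set of accepted members of $\mathcal M_s$, and define
$$
I_{i,\nu}=\operatorname{conv}\{\xi_\nu(g_i):(g,x)\in\mathcal C_s\}.
$$
Let $\mathcal G$ be the event that $(f,x^\star)\in\mathcal C_s$.

**Proposition 1 (Simultaneous coverage).** *If $(f,x^\star)\in\mathcal M_s$, then $\mathbb P(\mathcal G)\ge1-\alpha$. On $\mathcal G$, we have $\xi^\star_{i,\nu}\in I_{i,\nu}$ for all $i$ and $\nu$.*

The intervals may therefore be reported for terms selected in any way from the same data. For Gaussian errors, applying the construction to a thinned view independent of the selection view (Neufeld et al., 2024) also gives coverage conditional on selection.

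### 3.2 A noncancellation inequality

The length of the intervals depends on a geometric property of the trajectory.

**Definition 2 (Free arc).** A real-analytic arc $\gamma:[0,T]\to\mathbb R^d$ is *free* if

1. no nonzero polynomial vanishes identically on it, and
2. for no $\lambda\in\mathbb R^d\setminus\{0\}$ is $\prod_k|\gamma_k(t)|^{\lambda_k}$ constant on a subinterval where the coordinates are nonzero.

For $d=1$, every nonconstant arc is free.

**Theorem 1 (Degree-free noncancellation).** *Let $\gamma$ be free. There are $r\in(0,1]$ and numbers $\kappa_n\in(0,r]$, $n\ge2$, with the following property. For every polynomial $h$ with at most $n$ terms, there is $t\in[0,T]$ such that $\min_k|\gamma_k(t)|\ge2r$ and*
$$
|h(u)|\ \ge\ \kappa_n\max_\nu|\xi_\nu(h)u^\nu|\qquad\text{whenever }|u-\gamma(t)|\le\kappa_n .
\tag{3}
$$

Both the factor and the radius in (3) are independent of the degree. The radius lets us apply the inequality along a candidate trajectory that is only known to be near the true one.

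### 3.3 Root-$M$ inference and its obstruction

**Theorem 2 (Dichotomy for the library of all monomials).**

*(a) Suppose $x^\star$ is free. For every $s\ge s_0$ there is $C_s$ such that, for all large $M$, on $\mathcal G$,*
$$
|I_{i,\nu}|\le C_s\,r^{-\|\nu\|_1}M^{-1/2}\qquad\text{for all }i,\nu .
$$
*On the same event, every member of $\mathcal C_s$ with the fewest terms has exactly the support of $f$. If $s>s_0$, a distance $cM^{-1/2}$ is unresolvable for each fixed coefficient.*

*(b) Suppose $x^\star$ is not free. Then there are a fixed $s$ and a coefficient for which the distance $1$ is unresolvable for all large $M$.*

Thus the infinite library permits the same rate as a known support. Part (b) includes trajectories on which all monomials are linearly independent. For these, every finite library is identifiable, but inference over their union is impossible.

### 3.4 The sparsity threshold

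A larger $s$ protects against more rival equations. We now determine its cost, beginning with one state. A nonconstant scalar solution is monotone, and $f$ has no zero on its range $[a,b]$. We abbreviate $I_{1,j}$ to $I_j$.

**Theorem 3 (Sharp scalar thresholds).** *Let $d=1$, let $x^\star$ be nonconstant, and fix $j\ge0$. The following hold for all large $M$.*

*(a) Suppose $a<0<b$ and $s_0<s\le M^{1/4}$. On $\mathcal G$,*
$$
|I_j|\le Cs^{j+3/2}M^{-1/2},
$$
*and the distance $cs^{j+3/2}M^{-1/2}$ is unresolvable. If $j\ge1$ and $x^j$ occurs in $f$, then*
$$
s^*_M\asymp M^{1/(2j+3)}.
$$

*(b) Suppose $0<a<b$ and $s_0<s\le M^{1/8}$. Put $\rho=(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$. On $\mathcal G$,*
$$
|I_j|\le Cs^{j+9/2}\rho^sM^{-1/2},
$$
*and the distance $c\rho^sM^{-1/2}$ is unresolvable. If $x^j$ occurs in $f$, then*
$$
s^*_M=\frac{\log M}{2\log\rho}+O(\log\log M).
$$

Negative ranges reduce to (b) by reflection. The lower bounds use rivals of degree $O(s)$. Higher degrees therefore leave these thresholds unchanged.

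With several states, a free arc can lie extremely close to algebraic hypersurfaces. We obtain a quantitative result outside a null set of parameters.

**Assumption 1 (Rational family).** The field belongs to a family $f^\theta=f^{(0)}+\sum_{l=1}^p\theta_lf^{(l)}$, where the polynomial fields $f^{(l)}$ have rational coefficients. Some member of the family has a free solution arc. The case $p=0$ is allowed.

**Theorem 4 (Multistate threshold).** *Let $d\ge2$ and suppose Assumption 1 holds. For Lebesgue-almost every $(\theta,x^\star(0))$, and every $T>0$ in the interval of existence, the arc $x^\star$ is free and Theorem 1 holds with*
$$
\kappa_n\ge\exp\{-C(n\log n)^3\}.
\tag{4}
$$
*For every term of $f$ and all large $M$,*
$$
c\,\frac{(\log M)^{1/3}}{\log\log M}\ \le\ s^*_M\ \le\ C(\log M)^2 .
$$
*The intervals $I_{i,\nu}$ achieve the lower bound. If some coordinate of $x^\star$ has no zero, the upper bound improves to $C\log M$.*

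The appendices contain the proofs.

## 4 Examples

**The PSI-SINDy benchmark.** Islam et al. (2026) simulate $\dot x=-0.25-0.35x+\gamma x^2$ on $[0,8]$, with $x(0)=1.2$. For $0<\gamma\le0.2$, the drift is at most $-0.25$ on $[0,1.2]$, so the solution crosses zero. The linear and quadratic terms have thresholds of order $M^{1/5}$ and $M^{1/7}$. If recording stops when $x=0.3$, then $\rho=3$, and both thresholds fall to $(1+o(1))\log M/(2\log3)$.

**Van der Pol and Lorenz systems.** Appendix C.2 shows that an arc satisfying the first condition of Definition 2 can violate the second only if $x_k$ divides $f_k$ for some $k$. Neither of these systems has that property.

The van der Pol system has no invariant algebraic curve (Odani, 1995). Every nonconstant arc is therefore free, however short.

The classical Lorenz system has no invariant algebraic surface (Llibre and Zhang, 2002), and hence no nonconstant rational first integral. By the Wronskian criterion for linear independence over the constants of a derivation, every Wronskian of distinct monomials is a nonzero polynomial in the initial state. Almost every initial state avoids all their zero sets. Theorems 2(a) and 4 therefore apply to almost every Lorenz trajectory.

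**A linear system that fails.** For $\dot x_1=-x_1$, $\dot x_2=-\sqrt2\,x_2$, with positive initial values, distinct monomials are distinct exponentials and are linearly independent. However, $x_2x_1^{-\sqrt2}$ is constant. The proof of Theorem 2(b) shows that no coefficient has a shrinking honest interval at $s=4$.

**Fourier libraries.** The analogue of Theorem 2(a) fails for unbounded frequencies. Started at zero, the solutions of $\dot x=1$ and $\dot x=\sqrt2+\sin(kx)$ differ by at most $2\pi/k$, because both traverse each period in time $2\pi/k$. The constant coefficient cannot be resolved even at $s=2$. Near-orthogonality of the library columns is thus not sufficient for this problem.

## 5 Conclusion

One free trajectory supports honest root-$M$ inference on governing coefficients over all monomials. The limiting resource is the number of terms allowed in a rival equation. For one state, this number can grow polynomially or only logarithmically in $M$, according to whether the trajectory crosses zero.

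The multistate threshold is not determined sharply, and the constants in Theorem 2 are not explicit. The intervals are defined by nonconvex optimization over infinitely many supports, and we do not give an efficient algorithm for computing them. Dependent errors and an unknown noise bound are not treated.

# Appendices

## A Coverage, weak-form residuals, and two-point bounds

### A.1 Proof of Proposition 1

At the truth, $r_m=\varepsilon_m$ and $m_0(x^\star)$ is deterministic. A sub-Gaussian tail bound and a union bound over at most $M^2$ intervals, $d$ coordinates, and two signs show that (1) fails with probability at most $\alpha/2$.

Let $S_k$ be the partial sums of one error coordinate, taken in either direction from $m_0(x^\star)$. The process $\exp(\lambda S_k-\lambda^2\sigma^2k/2)$ is a supermartingale. For $A,B>0$, Ville's inequality with $\lambda=2B/\sigma^2$ gives
$$
\mathbb P\{S_k\ge A+Bk\text{ for some }k\}\le e^{-2AB/\sigma^2}.
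$$
For the boundary in (2), the right side is $\alpha/(8d)$. There are $4d$ choices of coordinate, sign, and direction, so (2) fails with probability at most $\alpha/2$. ∎

### A.2 Consequences of acceptance

**Lemma A.1 (Weak-form residuals).** *Let $M$ be large and $s_0\le s\le M^{1/4}$. On $\mathcal G$, every $(g,x)\in\mathcal C_s$ satisfies*
$$
\sup_{[0,T]}|x-x^\star|\le M^{-2/7}.
\tag{A.1}
$$
*Fix $i$, and let $I\subset[0,T]$ be an interval of length $\ell>0$. Suppose all its points are within $D$ of both $t_{m_0(x)}$ and $t_{m_0(x^\star)}$. Then some $t\in I$ satisfies*
$$
|(g_i-f_i)(x(t))|\le\frac{C(1+sD)}{\ell^2\sqrt{sM}} .
\tag{A.2}
$$

*Proof.* Put $e=x-x^\star$. Then $|\dot e|\le2L$ and $e(t_m)=\varepsilon_m-r_m$. Apply (1), for both the candidate and the truth, to the $k=\lceil M^{7/12}\rceil$ grid points nearest to $t$. This gives
$$
|e(t)|\le C\sqrt{\log M/k}+CLk/M\le CM^{-7/24}\sqrt{\log M}.
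$$
Since $7/24>2/7$, (A.1) follows.

Let $E$ be the primitive of $e$ vanishing at the left endpoint of $I$. Any sum over consecutive grid points of $I$ is a sum or difference of two sums of the kind in (2), each with at most $MD/T+1$ terms. The Riemann-sum error is $O(L/M)=O(M^{-7/8})$. Hence
$$
\sup_I|E|\le C(1+sD)/\sqrt{sM}.
$$

Choose a smooth $\psi\ge0$ supported in $I$, with $\int\psi=1$ and $\int|\psi^{(k)}|\le C\ell^{-k}$ for $k=1,2$. Expanding only the true field,
$$
(g_i-f_i)(x)=\dot x_i-f_i(x)=\dot e_i-\nabla f_i(x^\star)\cdot e+O(|e|^2).
$$
Integration by parts gives
$$
\int\psi\,(g_i-f_i)(x)\,dt=\int\ddot\psi E_i\,dt+\int\frac{d}{dt}\{\psi\nabla f_i(x^\star)\}\cdot E\,dt+O(M^{-4/7}).
$$
Both integrals on the right obey the bound in (A.2). Since $D\ge\ell/2$, that bound is at least $cM^{-1/2}$, so it absorbs the remainder. The mean value theorem for integrals completes the proof. ∎

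### A.3 Indistinguishable alternatives

**Lemma A.2 (Two-point bound).** *Suppose that for each $|w'|\le w$ there is $(g,x)\in\mathcal M_s$ with $\xi_\nu(g_i)=\xi^\star_{i,\nu}+w'$ and*
$$
\sum_m\|x(t_m)-x^\star(t_m)\|_2^2\le\alpha^2\sigma^2 .
\tag{A.3}
$$
*Then $w$ is unresolvable.*

*Proof.* By (A.3), the two Gaussian laws are within total variation distance $\alpha$. An event with probability at least $1-\alpha$ under $(g,x)$ has probability at least $1-2\alpha$ under the truth. ∎

We often verify (A.3) as follows. Suppose $|g-f|\le\eta$ on the $\delta$-neighborhood of the true arc, where $C\eta<\delta\le1$. Gronwall's inequality, using the Lipschitz constant of $f$, shows that the solution of $\dot x=g(x)$ started at $x^\star(0)$ stays within $C\eta$ of $x^\star$. Its speed is bounded by a constant. Thus (A.3) and the speed limit hold if $\eta\le cM^{-1/2}$ and $M$ is large.

## B The noncancellation inequality

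### B.1 Preliminaries

We use the following form of Cartan's minimum-modulus estimate (Levin, 1996, Lecture 11).

**Cartan's estimate.** *Let $t_0$ be real and $B\ge1$. Suppose $F$ is holomorphic with $|F|\le e^B$ on $|z-t_0|\le12\ell$, and $\max_{|z-t_0|\le\ell}|F|\ge e^{-B}$. For $0<\eta\le1/2$, we have $|F|\ge\eta^{C_0B}$ on $[t_0-\ell,t_0+\ell]$ outside a set of measure at most $\eta\ell$. The constant $C_0$ is absolute.*

Let $\gamma$ be free. Choose $I_0=[t_0,t_0+\ell]\subset[0,T]$ so that $\gamma$ extends holomorphically, with nonvanishing coordinates, to a neighborhood of $|z-t_0|\le13\ell$. Choose $r\le1$ with $|\gamma_k|\ge2r$ on $I_0$ for every $k$. Put $\Lambda(u)=(\log|u_k|)_{k\le d}$. The function $\Lambda\circ\gamma$ continues holomorphically from $I_0$ to this disc.

Consider $F=\lambda\cdot\Lambda\circ\gamma-\beta$, where $\|\lambda\|_1=1$ and $\beta\in\mathbb R$. If $|\beta|$ is large, then $|F|\ge1$. The remaining functions form a compact family, and none is identically zero, by the second condition of Definition 2. Apply Cartan's estimate with $\eta=1/(4n^2)$. There is a constant $C_1$ such that, with $\epsilon_n=n^{-C_1}$ and $n\ge2$,
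$$
\big|\{t\in I_0:|\lambda\cdot\Lambda(\gamma(t))-\beta|<2\epsilon_n\}\big|\le\frac{\ell}{4n^2}
\tag{B.1}
$$
for all such $\lambda$ and $\beta$.

Call $\omega\in(0,1]$ *admissible for $(n,\Delta)$* if the following holds. Every Laurent polynomial $p$ with at most $n$ terms, all with $\|\nu\|_1\le\Delta$, satisfies
$$
|p(\gamma(t))|\ge\omega\max_\nu|\xi_\nu(p)\gamma(t)^\nu|
\tag{B.2}
$$
on $I_0$, outside a set of measure at most $\ell/(4n)$.

An admissible $\omega$ always exists. After normalizing coefficients, the functions $p\circ\gamma$ form a compact family. None vanishes identically, by the first condition of Definition 2, so Cartan's estimate applies with a common $B$.

### B.2 Separation of exponents

**Lemma B.1.** *Let $n\ge2$ and $\Delta\ge1$, let $\omega$ be admissible for $(n,\Delta)$, and put $\Delta'=\epsilon_n^{-1}\log(4n/\omega)$. Suppose $h$ has at most $n$ terms and no two of its exponents satisfy $\Delta<\|\nu-\nu'\|_1<\Delta'$. Then (3) holds at some $t\in I_0$, with $\kappa_n$ replaced by*
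$$
\kappa=\min\Big\{\frac\omega4,\ r\epsilon_n,\ \frac{r\omega}{2n\Delta}\Big\}.
$$

*Proof.* We may assume $h\ne0$. Write $h=\sum_k\phi_k$, where $\phi_k$ is a nonzero multiple of $u^{\nu_k}$. For $k\ne l$, the function $\log|\phi_k/\phi_l|/\|\nu_k-\nu_l\|_1$ has the form $\lambda\cdot\Lambda-\beta$. By (B.1), outside a subset of $I_0$ of measure at most $\ell/4$,
$$
\big|\log|\phi_k/\phi_l|(\gamma(t))\big|\ge2\epsilon_n\|\nu_k-\nu_l\|_1\qquad\text{for all }k\ne l .
\tag{B.3}
$$
Let $h_k$ be the sum of the terms $\phi_l$ with $\|\nu_l-\nu_k\|_1\le\Delta$. Apply (B.2) to each $h_k/\phi_k$. Outside a further set of measure at most $\ell/4$,
$$
|h_k/\phi_k|(\gamma(t))\ge\omega\qquad\text{for all }k .
$$

Choose $t$ outside both sets, and let $\phi_k$ be the term of largest modulus at $\gamma(t)$. On the ball $|u-\gamma(t)|\le r\epsilon_n$, each coordinate of $\Lambda$ differs from its value at the center by at most $\epsilon_n$. Thus (B.3) gives
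$$
|\phi_l/\phi_k|(u)\le e^{-\epsilon_n\|\nu_l-\nu_k\|_1}\qquad\text{for all }l .
$$
In particular, $\phi_k$ is the largest term throughout this ball. Every term outside $h_k$ has $\|\nu_l-\nu_k\|_1\ge\Delta'$. Hence
$$
|h-h_k|\le ne^{-\epsilon_n\Delta'}|\phi_k|=\tfrac\omega4|\phi_k| .
$$
On the same ball, $h_k/\phi_k$ has Lipschitz constant at most $n\Delta/r$. Its modulus is therefore at least $\omega/2$ within distance $\kappa$ of $\gamma(t)$. There, $|h|\ge\frac\omega4|\phi_k|$. ∎

*Proof of Theorem 1.* Put $\Delta_1=1$. Given $\Delta_q$, choose $\omega_q$ admissible for $(n,\Delta_q)$ and set
$$
\Delta_{q+1}=\Delta_q+\epsilon_n^{-1}\log(4n/\omega_q).
$$
The intervals $(\Delta_q,\Delta_{q+1})$, $1\le q\le n^2$, are disjoint and do not depend on $h$. There are fewer than $n^2$ distances between exponents of $h$, so one interval contains none of them. Apply Lemma B.1 at that scale. Take $\kappa_n$ to be the smallest of the $n^2$ resulting constants. ∎

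### B.3 A quantitative bound for almost every trajectory

We prove the first assertion of Theorem 4.

**Step 1: Wronskians.** Let $\mathcal D=\sum_if^\theta_i\partial_i$. For $\nu\in\mathbb Z^d$, write
$$
\mathcal D^kx^\nu=x^\nu P_{k,\nu}(\theta,x).
$$
Let $q$ be a common denominator for the coefficients in Assumption 1, and put $\pi=qx_1\cdots x_d$. Applying $\mathcal D$ to a monomial changes its exponents by bounded amounts and lowers each by at most one. By induction, $\pi^kP_{k,\nu}$ is an integer polynomial of degree at most $Ck$. Its coefficients have absolute sum at most $\{C(k+\|\nu\|_1)\}^k$. The degree bound does not depend on $\nu$.

Let $n\ge2$ and $\Delta\ge1$ be integers. For a nonempty set $S$ of at most $n$ exponents with $\|\nu\|_1\le\Delta$, put
$$
W_S=\det(P_{k,\nu})_{0\le k<|S|,\ \nu\in S}.
$$
Along a solution, $W_S\prod_{\nu\in S}x^\nu$ is the Wronskian of the monomials in $S$. Along the free arc in Assumption 1, these are linearly independent analytic functions. Hence $R_S=\pi^{n^2}W_S$ is a nonzero integer polynomial of degree at most $Cn^2$.

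**Step 2: The exceptional parameters.** Fix a cube $Q\subset\mathbb R^{p+d}$. The inequality of Brudnyi and Ganzburg (1973) states that, for a polynomial $R$ of degree at most $k$ and a set $E\subset Q$ of positive measure,
$$
\sup_Q|R|\le\{4(p+d)|Q|/|E|\}^k\sup_E|R| .
$$
The coefficients of $R$ are at most $C^k\sup_Q|R|$ in modulus, so a nonzero integer polynomial has $\sup_Q|R|\ge C^{-k}$. Applying both facts to $R_S$ gives, for $A>0$,
$$
\big|\{(\theta,x)\in Q:|W_S|<(n\Delta)^{-An^3}\}\big|\le C(n\Delta)^{-cAn}.
$$
There are at most $(2\Delta+1)^{dn}$ sets $S$. The sum of these measures over $S$, $n$, and $\Delta$ tends to zero as $A\to\infty$. Consequently, for almost every $(\theta,x^\star(0))$ there is $A$ such that
$$
|W_S(\theta,x^\star(0))|\ge(n\Delta)^{-An^3}\qquad\text{for all }n,\Delta,S .
\tag{B.4}
$$

This implies the first condition of Definition 2. The second says that the functions $f_k^\theta/x_k$ are linearly independent along the arc. Their Wronskian is a rational function of $(\theta,x)$, nonzero by Assumption 1, so this condition also holds almost everywhere. We may also assume that $x^\star(0)$ has nonzero coordinates. Take $\gamma=x^\star$ and $t_0=0$ in Section B.1.

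**Step 3: An admissible constant.** On $|z|\le13\ell$, all minors of $(P_{k,\nu}(\theta,\gamma(z)))$ are bounded by $(n\Delta)^{Cn^2}$. By (B.4) and Cartan's estimate,
$$
|W_S(\theta,\gamma(t))|\ge e^{-B},\qquad B=Cn^3\log(n\Delta)\log n,
\tag{B.5}
$$
outside a subset of $I_0$ of measure at most $\ell/(8n)$.

Divide $I_0$ into $\Delta$ equal intervals. Those containing no point that satisfies (B.5) have total length at most $\ell/(8n)$. In any other interval, choose such a point $t_1$.

Let $h$ be a Laurent polynomial with support $S$, normalized so that its largest term has modulus one at $\gamma(t_1)$. Put $F=h\circ\gamma$. On $|z-t_1|\le12\ell/\Delta$, each term is bounded by $C$, so $|F|\le Cn$. We have
$$
F^{(k)}(t_1)=\sum_{\nu\in S}P_{k,\nu}(\theta,\gamma(t_1))\,\xi_\nu(h)\gamma(t_1)^\nu .
$$
Cramer's rule and (B.5) give $\max_{k<n}|F^{(k)}(t_1)|\ge e^{-CB}$. Cauchy's inequalities then give $\max_{|z-t_1|\le\ell/\Delta}|F|\ge e^{-CB}$, with a larger $C$.

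By Cartan's estimate, $|F|\ge e^{-CB\log n}$ on the interval, outside a set of measure at most $\ell/(8n\Delta)$. Summing the exceptional measures shows that
$$
\omega=\exp\{-Cn^3\log(n\Delta)\log^2n\}
$$
is admissible for $(n,\Delta)$.

**Step 4: Choice of scale.** Take $\Delta=n^a$ for a large fixed integer $a$. In Lemma B.1,
$$
\Delta'\le C(a+1)n^{C_1+3}\log^3n\le\Delta\qquad\text{for all }n\ge2 .
$$
The separation hypothesis of that lemma is then vacuous, and its conclusion gives (4). ∎

## C The dichotomy and the multistate threshold

Here $\mathbf e_i$ denotes the $i$th coordinate vector.

### C.1 Proof of Theorem 2(a)

Suppose $s_0\le s\le M^{1/4}$ and $\kappa:=\kappa_{2s}\ge2M^{-2/7}$. Work on $\mathcal G$, and take $(g,x)\in\mathcal C_s$. The polynomial $h=g_i-f_i$ has at most $2s$ terms. Let $t$ be the time supplied by Theorem 1.

There is an interval $I\subset[0,T]$ of length $c\kappa$ on which $|x^\star-x^\star(t)|\le\kappa/2$. By (A.1), $x(I)$ lies in the ball where (3) holds. All coordinates have modulus at least $r$ on that ball. Combining (3) with (A.2), with $D=T$, gives
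$$
\kappa\,r^{\|\nu\|_1}|\xi_\nu(h)|\le C\kappa^{-2}\sqrt{s/M}\qquad\text{for every }\nu .
$$
Therefore
$$
|I_{i,\nu}|\le C\kappa_{2s}^{-3}\,r^{-\|\nu\|_1}\sqrt{s/M}.
\tag{C.1}
$$
For fixed $s$, this is the asserted bound.

For large $M$, the intervals for the finitely many true terms exclude zero, so every accepted field contains all of them. The truth is accepted on $\mathcal G$. An accepted field with the fewest terms therefore has exactly the true support.

For the lower bound, apply Lemma A.2 to $g=f+w'x^\nu\mathbf e_i$ with $|w'|\le cM^{-1/2}$. ∎

### C.2 Proof of Theorem 2(b)

Suppose first that a nonzero polynomial $R$ vanishes on the arc. Then $x^\star$ solves the equation with field $f+wR\,\mathbf e_1$ for every real $w$. For $s=s_0+\|R\|_0$, every distance is unresolvable for the coefficient in $f_1$ of any monomial of $R$.

Otherwise, the second condition of Definition 2 fails for some $\lambda$. The rational function $\sum_k\lambda_kf_k/x_k$ vanishes on a subarc, and hence identically. Clearing denominators shows that $x_k$ divides $f_k$ whenever $\lambda_k\ne0$. These coordinates therefore never vanish on $[0,T]$, and $\prod_k|x_k^\star|^{\lambda_k}$ is constant there. Let $\mathcal K$ be a compact neighborhood of the arc on which they keep their signs.

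Choose $i$ with $\lambda_i\ne0$, and normalize $\lambda_i=1$. Fix any $\nu$ and $|w|\le1$. We add $wx^\nu$ to the $i$th equation and cancel its effect with a two-term feedback.

Take $\mu\in(2\mathbb Z)^d$ supported in the support of $\lambda$, with $\mu_i>0$ and $\mu/\mu_i$ close to $\lambda$. Let $\phi$ be a monomial with even exponents in these coordinates, such that $\phi$ and $\phi x^\mu$ are both polynomials of degree greater than $\|\nu\|_1$. With $x_0=x^\star(0)$ and $K>0$, put
$$
V=x^\mu/x_0^\mu-1,\qquad Z=K\phi V,\qquad g=f+(wx^\nu-x_iZ)\mathbf e_i .
$$
Then $\|g_i\|_0\le s_0+3$ and $\xi_\nu(g_i)=\xi^\star_{i,\nu}+w$.

Let $x$ solve $\dot x=g(x)$ from $x_0$. While it remains in $\mathcal K$,
$$
\dot Z=K\mu_i\phi(1+V)(\beta-Z)+Z\frac{d}{dt}\log\phi,
\qquad
\beta=\sum_k\frac{\mu_k}{\mu_i}\frac{f_k}{x_k}+\frac{wx^\nu}{x_i}.
$$
We have $|\beta|\le B$ on $\mathcal K$, with $B$ independent of $\mu$ and $K$. Fix $\mu$. When $|Z|=B+1$, the second term in $\dot Z$ is bounded independently of $K$. The first has sign opposite to $Z$ and modulus at least $c_\mu K$, with $c_\mu>0$. Since $Z(0)=0$, it follows that $|Z|\le B+1$ for large $K$. Thus the speed is bounded independently of $\mu$ and $K$, and $V\to0$ uniformly as $K\to\infty$.

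By the definition of $V$,
$$
x_i=x_{0,i}(1+V)^{1/\mu_i}\prod_{k\ne i,\ \lambda_k\ne0}(x_k/x_{0,k})^{-\mu_k/\mu_i}.
$$
The true solution satisfies the same identity with $V=0$ and exponents $-\lambda_k$. Hence
$$
|x_i-x_i^\star|\le C\max_{k\ne i}|x_k-x_k^\star|+C|\mu/\mu_i-\lambda|+C|V| .
$$
The other equations are unchanged. Choose $\mu/\mu_i$ close to $\lambda$ and then $K$ large. Gronwall's inequality shows that $x$ stays in $\mathcal K$ on $[0,T]$ and is as close to $x^\star$ as we wish. For every large $M$ we can therefore satisfy both (A.3) and the speed limit. Lemma A.2 applies with $s=s_0+3$. ∎

### C.3 Completion of the proof of Theorem 4

Suppose $s_0\le s\le c(\log M)^{1/3}/\log\log M$, with $c$ small. Then (4) gives $\kappa_{2s}\ge M^{-1/10}$. The right side of (C.1) tends to zero, so the interval for a true term excludes zero on $\mathcal G$. This proves the lower bound on $s_M^*$.

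For each $\theta$, the initial states whose solutions meet $\{x_1=x_2=0\}$ lie in a smooth image of an open subset of $\mathbb R^{d-1}$. They form a null set, which we discard. For small $\epsilon>0$, the polynomial $q=1-\epsilon(x_1^2+x_2^2)$ then satisfies $0\le q\le\varrho<1$ on a neighborhood of the arc. Put
$$
g=f-\xi^\star_{i,\nu}\,x^\nu q^k\,\mathbf e_i .
$$
Since $q(0)=1$, the coefficient of $x^\nu$ in $g_i$ is zero. Moreover, $\|g_i\|_0\le s_0+(k+1)^2$, and $|g-f|\le C\varrho^k$ near the arc. With $k=\lceil C\log M\rceil$, condition (A.3) holds. Every honest interval then excludes zero with probability at most $2\alpha<1/2$. Thus $s_M^*\le C(\log M)^2$.

If $x_l^\star$ has no zero, use $q=1-\epsilon x_l^2$ instead. Its $k$th power has only $k+1$ terms. ∎

## D Sharp scalar bounds

Write $\mathsf T_k$ for the Chebyshev polynomial of degree $k$. We use three classical inequalities (Borwein and Erdélyi, 1995). If $\deg p\le k$ and $|p|\le1$ on $[-1,1]$, then
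$$
|p'(v)|\le k^2,\qquad |p'(v)|\le\frac{k}{\sqrt{1-v^2}},\qquad |p(z)|\le\big|z+\sqrt{z^2-1}\big|^k .
\tag{D.1}
$$
Here $-1<v<1$, $z\in\mathbb C$, and the branch is chosen to give modulus at least one. For odd $k$, we also have $|\mathsf T_k(v)|\le\min(1,k|v|)$ on $[-1,1]$ and $|\mathsf T_k'(0)|=k$.

### D.1 Degree reduction

The next lemma is a form of the comparison principle of Borosh et al. (1977) and Smith (1978). We include its proof.

**Lemma D.1.** *Let $U\subset(0,\infty)$ be finite, let $\|h\|_0\le n$, and let $l\ge0$ be an integer. There is a polynomial $p$ whose exponents lie in $[l-n,l+n]$, such that $\xi_l(p)=\xi_l(h)$ and $\max_U|p|\le\max_U|h|$.*

*Proof.* We may assume $\xi_l(h)=1$. Let $k$ be the number of other terms of $h$. By Descartes' rule, any $k$ distinct monomials interpolate uniquely at $k$ positive points. If $|U|\le k$, use the exponents $l+1,\dots,l+k$ to make $p$ vanish on $U$.

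Otherwise, choose the other $k$ coefficients of $h$ to minimize $\max_U|h|$. The minimum is positive by Descartes' rule. By the alternation theorem, the minimizer has $k$ distinct positive zeros $z_1,\dots,z_k$. For a set $S$ of $k$ exponents different from $l$, let $p_S$ be the unique polynomial $u^l+\sum_{\mu\in S}c_\mu u^\mu$ vanishing at these points.

Consider any nonzero polynomial with at most $k+1$ terms that vanishes at $z_1,\dots,z_k$. By Descartes' rule, it has exactly $k+1$ terms with alternating signs. On $(0,\infty)$, its sign is that of its leading coefficient times $\prod_i(u-z_i)$.

Suppose $S'$ is obtained by moving $\mu\in S$ one step toward $l$, to an exponent $\mu'\notin S\cup\{l\}$. Then $p_S$ and $p_{S'}$ have the same sign, since $l$ has the same rank among their exponents. The difference $p_S-p_{S'}$ has exponents $S\cup\{\mu'\}$. Its coefficient at $\mu$, and its number of exponents above $\mu$, agree with those of $p_S$. It therefore also has the same sign as $p_S$. Hence $|p_{S'}|\le|p_S|$ on $(0,\infty)$.

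Repeat until $S\cup\{l\}$ consists of consecutive integers. ∎

In both upper bounds below, we work on $\mathcal G$, take $(g,x)\in\mathcal C_s$, and bound $\xi_j(h)$ for $h=g-f$.

### D.2 Proof of Theorem 3(a)

**Upper bound.** Let $t^\circ$ be the zero of $x^\star$. Since $|x^\star(t)|\asymp|t-t^\circ|$, (A.1) places both $t_{m_0(x)}$ and $t_{m_0(x^\star)}$ within $CM^{-2/7}\le1/s$ of $t^\circ$.

Divide $[0,T]$ into $\lceil s/\epsilon\rceil$ equal intervals, where the small constant $\epsilon$ is chosen below. Apply (A.2) on each, and let $U$ be the resulting set of points $x(t)$. For large $M$, every point of $[a,b]$ is within $C\epsilon/s$ of $U$, and
$$
|h(u)|\le\delta(1+s|u|)\quad(u\in U),\qquad \delta=C\epsilon^{-2}s^{3/2}M^{-1/2}.
\tag{D.2}
$$
The constants $C$ in this argument do not depend on $\epsilon$.

*Step 1: A rough bound for every coefficient.* Put $n=2s$. For small $\epsilon$, we can choose $2n+1$ points of $U\cap[b/2,b]$ separated by at least $c/n$. Apply Lemma D.1 to these points and an exponent $l$. It gives a polynomial $u^{l'}p_1(u)$ with $0\le l'\le l$ and $\deg p_1\le2n$. At the chosen points, $|p_1|\le C^{l+1}s\delta$.

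The coefficients of the $k$th Lagrange polynomial for these points, $0\le k\le2n$, have absolute sum at most
$$
\frac{(1+b)^{2n}}{(c/n)^{2n}\,k!\,(2n-k)!}\le C^n .
$$
Consequently, for a constant $C_2\ge2$,
$$
|\xi_l(h)|\le C_2^{s+l}\delta\qquad\text{for all }l\ge0 .
$$

*Step 2: Truncation near zero.* Put $r_0=\min\{1/(2C_2),|a|,b\}$. Choose an odd $N\asymp s$ with $N\ge\max(j,s)$ and $2^N\ge C_2^s$. On $[-r_0,r_0]$, the terms of $h$ of degree greater than $N$ contribute at most $\delta$. Let $p(v)$ be the sum of the remaining terms, evaluated at $u=r_0v$. By (D.2),
$$
|p(v)|\le2\delta(1+N|v|)\qquad\text{on }U'=(U/r_0)\cap[-1,1].
$$

*Step 3: The sharp bound.* Define
$$
q(v)=(1-v^2)^{2N}\frac{\mathsf T_N(v)}{Nv},\qquad P=pq,\qquad \|P\|=\max_{[-1,1]}|P| .
$$
Then $\deg P\le6N$ and $|P|\le4\delta$ on $U'$.

The polynomial $P/(1-v^2)^{2N}$ has degree at most $2N$ and is bounded by $(4/3)^{2N}\|P\|$ on $[-\frac12,\frac12]$. By the third inequality in (D.1), it is bounded by $(16/3)^{2N}\|P\|$ on $[-1,1]$. Since $\frac{16}3(1-0.95^2)<1$, the maximum of $|P|$ is attained in $[-0.95,0.95]$.

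The second inequality in (D.1) gives $|P'|\le CN\|P\|$ on $[-0.99,0.99]$. Some point of $U'$ lies within $C\epsilon/s$ of the maximizer. Fixing $\epsilon$ small gives
$$
\|P\|\le2\max_{U'}|P|\le8\delta .
$$

By (D.1), $|P|\le C\delta$ and $|q|\le C$ on $|z|\le1/N$. As $|q(0)|=1$, we have $|q|\ge1/2$ on a smaller disc $|z|\le c/N$. Thus $|p|\le C\delta$ on that disc. Cauchy's inequality yields $|\xi_j(h)|\le CN^j\delta$, which is the required $O(s^{j+3/2}M^{-1/2})$.

**Lower bound.** For bounded $s$, use the perturbation $w'u^j$. Otherwise choose an odd $n\asymp s$ with $s_0+(j+2)n\le s$. Put $R=2\max(|a|,b)+2$ and
$$
H(u)=A\,\frac{\mathsf T_n(u/R)^{j+2}}{nu/R},\qquad h=H',\qquad g=f+h,\qquad |A|\le\epsilon\sqrt{n/M}.
$$
Then $\|g\|_0\le s$ and $\xi_j(h)=\pm(j+1)A(n/R)^{j+1}$. For $|u|\le R/2$,
$$
|H(u)|\le\frac{C|A|}{1+n|u|},\qquad |h(u)|\le\frac{C|A|n}{1+n|u|}.
$$

Work on a slightly larger interval than $[a,b]$ on which $f$ has no zero. For small $\epsilon$, we have $|h|\le|f|/2$ there. Define the travel time $\tau_g(u)=\int_{x^\star(0)}^u dv/g(v)$, and define $\tau_f$ likewise. Then
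$$
\tau_g(u)-\tau_f(u)=-\int_{x^\star(0)}^u\frac{H'}{f^2}\,dv+\int_{x^\star(0)}^u\frac{h^2}{f^2g}\,dv .
$$
Integrate the first term by parts, using $x^\star(0)\ne0$. Its modulus is at most $C|A|\{(1+n|u|)^{-1}+n^{-1}\log(2n)\}$. The modulus of the second is at most $CA^2n\le C|A|n^{-1/2}$, because $n\le M^{1/4}$.

The solution $x=\tau_g^{-1}$ therefore exists on $[0,T]$ and has bounded speed. Since $\tau_g^{-1}$ is Lipschitz,
$$
|x(t)-x^\star(t)|\le C|\tau_g-\tau_f|(x^\star(t))\le C|A|\Big\{\frac1{1+n|t-t^\circ|}+\frac1{\sqrt n}\Big\}.
$$
The sum of squares over the grid is at most $CA^2M/n\le C\epsilon^2$. For small $\epsilon$, Lemma A.2 shows that $cs^{j+3/2}M^{-1/2}$ is unresolvable.

For $j\ge1$, we have $M^{1/(2j+3)}=o(M^{1/4})$. Comparing both bounds with $|\xi_j(f)|$ gives the threshold. ∎

### D.3 Proof of Theorem 3(b)

Let $\chi$ be the increasing affine map from $[a,b]$ onto $[-1,1]$. Then $|\chi(0)|+\sqrt{\chi(0)^2-1}=\rho$.

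**Upper bound.** Divide $[0,T]$ into $\lceil s^2/\epsilon\rceil$ equal intervals and apply (A.2) with $D=T$. Keep the resulting points $x(t)$ that lie in $[a,b]$. Since $M^{-2/7}=o(s^{-2})$, they form a set $U$ within distance $C\epsilon s^{-2}$ of every point of $[a,b]$. Moreover,
$$
\max_U|h|\le C\epsilon^{-2}s^{9/2}M^{-1/2}.
$$

Lemma D.1 gives a polynomial $p$ of degree at most $N=j+s+s_0$ that satisfies the same bound and has $\xi_j(p)=\xi_j(h)$. For small $\epsilon$, the first inequality in (D.1) gives $\max_{[a,b]}|p|\le2\max_U|p|$. The third gives $|p(z)|\le C\rho^N\max_{[a,b]}|p|$ for $|z|\le c/N$. Cauchy's inequality yields
$$
|\xi_j(h)|\le Cs^{j+9/2}\rho^sM^{-1/2}.
$$

**Lower bound.** Put $k=s-s_0-1$ and
$$
g(u)=f(u)+w'u^j\,\frac{\mathsf T_k(\chi(u))}{\mathsf T_k(\chi(0))}.
$$
Then $\|g\|_0\le s$ and $\xi_j(g)=\xi_j(f)+w'$. We have $|\mathsf T_k(\chi(0))|\ge\rho^k/2$. By (D.1), $|\mathsf T_k\circ\chi|\le C$ on the $s^{-2}$-neighborhood of $[a,b]$. Thus $|g-f|\le C|w'|\rho^{-s}$ on that neighborhood.

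Since $s^{-2}\ge M^{-1/4}$, the argument following Lemma A.2 applies whenever $|w'|\le c\rho^sM^{-1/2}$. This distance is therefore unresolvable.

If $\xi_j(f)\ne0$, the upper bound certifies the term for $s_0<s\le\log M/(2\log\rho)-C\log\log M$. The lower bound rules out certification for $s\ge\log M/(2\log\rho)+C$. This proves the formula for $s_M^*$. ∎
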